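\documentclass[a4paper]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Gap between Negentropy and the FastICA Contrast Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fastICA method replaces the negentropy of a projection by a surrogate computed from finitely many expectations. Issoglio, Smith and Voss gave a data set on which this surrogate peaks in the wrong direction. We determine how far the two quantities can separate. In two dimensions, for any finite set of nonlinearities of polynomial growth, every positive, even, lower semicontinuous function on the circle is exactly the negentropy curve of a whitened distribution whose fastICA contrast is zero in all directions. More generally, the negentropy curve of a given density can be raised at will without changing any of the expectations. The corresponding statement is false in higher dimensions. In every dimension, however, parallel bands can be inserted along any chosen direction while the expectations stay exactly the same.
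\end{abstract}

\section{Introduction}\label{secIntro}

Projection pursuit and Independent Component Analysis (ICA) look for directions in which whitened data are far from Gaussian. A natural measure of this distance is negentropy \citep{huber}, but it is costly to estimate. The fastICA method \citep{hyv98,hyvoja} therefore fixes nonlinearities $G_1,\dots,G_I$ and works only with the expectations $\Ex G_i(w\cdot X)$. These determine a surrogate density of maximal entropy, whose negentropy is a lower bound for that of $w\cdot X$. The contrast function approximates this bound.

\citet{isv} considered a two-dimensional Gaussian sample from which parallel bands had been removed, and found numerically that fastICA misses the bands. They traced the failure to the surrogate, and noted that for a single density the lower bound can be arbitrarily poor. They asked whether one can tell in advance that fastICA will work, and whether a different surrogate would do better.

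Other failures are known for the standard nonlinearities. \citet{wei} found spurious attractive fixed points, and \citet{miettinen} gave two sources with a mixture that has larger contrast than either of them. \citet{jha} discuss sources whose contrast vanishes, and in an example of \citet{laplante} the true unmixing direction minimises the contrast. These examples leave open whether the trouble could be detected by adding nonlinearities and inspecting all directions. To exclude this, one has to fix the expectations for every $w$, which in general means infinitely many constraints. Two special cases are well studied. For polynomials it suffices to match finitely many moments \citep{dks}, and a Gaussian conditioned on bands can do this \citep[Lemma~3.3]{dkpz}. For $G(s)=|s|$ the condition is known as zonoid equivalence \citep{molchanov}.

In this article we allow arbitrary nonlinearities of polynomial growth. Starting from a positive continuous density $f$ with sufficient decay, we ask what can be changed while $\Ex G_i(w\cdot X)$ is kept exactly fixed for all $i$ and all $w$. There are three results.
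\begin{enumerate}
\item In the plane, the negentropy, as a function of the direction, can be made equal to \emph{any} even lower semicontinuous function lying strictly above that of $f$. Equality holds in every direction (Theorem~\ref{thmMain}). Evenness and lower semicontinuity are necessary.
\item This is special to the plane. In dimension three or more, the nonlinearity $|s|$ already restricts the shape of the negentropy function (Proposition~\ref{propHigh}).
\item In every dimension, $f$ can be conditioned on bands normal to any chosen direction, up to an arbitrarily small error in total variation. This creates an arbitrarily high peak of negentropy in that direction (Theorem~\ref{thmBands}).
\end{enumerate}
Both questions of \citet{isv} thus have negative answers for methods based on finitely many such expectations, even with unlimited data. Like theirs, our results concern the search for projections of low entropy. We do not require the distributions to have independent components.

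The first result is an analogue for entropy of the theorems of \citet{talagrand} and \citet{falconer} on sets with prescribed projections, in which there are no constraints to preserve. We preserve ours with a random walk in a subspace, an idea from discrepancy theory \citep{lovett}, and we accumulate small gains at ever finer scales, as in \citet{nash}. The main difficulty is to show that the constraints cannot cancel the gain in any direction.

Section~\ref{secEntropy} collects facts about negentropy, and Section~\ref{secFastIca} describes the information used by fastICA. The first two results are proved in Section~\ref{secProofs}. Section~\ref{secExample} constructs the banded example, and Section~\ref{secConclusion} concludes.

\section{Entropy and Negentropy of Projections}\label{secEntropy}

Let $\varphi$ be the standard Gaussian density and $\eta=\frac12(1+\log 2\pi)$ its entropy. The negentropy $J[Q]$ of a law $Q$ on $\R$ with mean $0$ and variance $1$ is its relative entropy with respect to $\varphi$. Thus $J[Q]=\eta+\int g\log g$ if $Q$ has density $g$, and $J[Q]=\infty$ if it has no density. Relative entropy is convex and weakly lower semicontinuous, and it satisfies
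\begin{equation}\label{eqGibbs}
 \int \ell \di Q\le J[Q]+\log\int e^{\ell}\varphi
\end{equation}
whenever the left-hand side is defined.

For a unit vector $w\in\R^p$ and a measure or integrable function $\mu$ on $\R^p$, let $R_w\mu$ be its image under $x\mapsto w\cdot x$. A law is \emph{whitened} if it has mean zero and identity covariance. For such a law we put
\[
 J_\mu(w):=J[R_w\mu].
\]
This function is even. It is lower semicontinuous because $w\mapsto R_w\mu$ is weakly continuous.

We also use that, for fixed $C$, the map $g\mapsto\int g\log g$ is bounded and uniformly continuous in the $L^1$ norm on the set of functions with
\begin{equation}\label{eqDom}
 0\le g(s)\le C(1+|s|)^{-3}.
\end{equation}
Indeed, the tails of the integral are uniformly small, and $t\log t$ is uniformly continuous on $[0,C]$.

\section{The Information Used by fastICA}\label{secFastIca}

The following assumption is in force throughout. It covers $\log\cosh s$, $-e^{-s^2/2}$, $s^3$ and $s^4$, and all functions of at most quadratic growth, as considered by \citet{isv}.

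\begin{assumption}
The functions $G_1,\dots,G_I$ are Borel measurable, and $|G_i(s)|\le C(1+|s|)^{q_0}$ for some $C$ and some $q_0\ge2$.
\end{assumption}

For a whitened law $\mu$, let $c(w)\in\R^I$ have entries
\[
 c_i(w)=\int G_i(w\cdot x)\,\mu(\mathrm dx)-\int G_i\varphi .
\]
The surrogate density $f_0$ in direction $w$, its negentropy $J[f_0]$ and the population contrast function are all determined by $c(w)$. For $I=1$ the contrast is a multiple of $c(w)^2$. If $c(w)=0$, then $f_0=\varphi$ and the contrast equals $J[f_0]=0$, so the later approximations in fastICA introduce no error.

Let $\cG$ be the span of $1$, $s$, $s^2$ and the functions $G_i(s)$ and $G_i(-s)$, and let $D=\dim\cG$. We call a signed measure or function $h$ on $\R^p$ \emph{invisible} if
\[
 \int G(w\cdot x)\,h(\mathrm dx)=0\qquad\text{for all $G\in\cG$ and all unit vectors $w$.}
\]
Rotations about the origin preserve invisibility. We write $\mu\sim f$ if $\mu-f$ is invisible. In that case $\mu$ and $f$ have the same mass, mean and covariance, and the same function $c$.

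\begin{remark}\label{remIteration}
The population fastICA iteration for a smooth $G$ is $w\mapsto \Ex[XG'(w\cdot X)]-\Ex[G''(w\cdot X)]w$, followed by normalisation. The component of this vector orthogonal to $w$ is the gradient of $\Ex G(w\cdot X)$ on the sphere. If $G(s)$, $sG'(s)$ and $G''(s)$ are all included among the $G_i$, then $\mu\sim f$ therefore implies that the iterates for $\mu$ and $f$ agree from every starting point.
\end{remark}

Fix $q>p+q_0$ and let $\|h\|_*=\sup_x(1+|x|)^q|h(x)|$. Let $\cF$ be the class of whitened, continuous, strictly positive densities with $\|f\|_*<\infty$. It contains the standard Gaussian. For $f\in\cF$, the function $R_wf(s)$ is positive, is continuous in $(w,s)$, and satisfies~\eqref{eqDom} with $C$ proportional to $\|f\|_*$. In particular $J_f$ is continuous.

\section{Prescribing the Negentropy}\label{secProofs}

The proof for the plane has three steps. In Step~1 we find shapes whose projections have approximately prescribed $L^2$ norms. In Step~2 we use small copies of these shapes to raise the negentropy slightly by an invisible perturbation. In Step~3 we iterate. We then turn to higher dimensions.

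Let $p=2$ and $f\in\cF$. Write $w_\theta=(\cos\theta,\sin\theta)$ and $R_\theta=R_{w_\theta}$, and let $B$ be the open unit disc. Fix a continuous function $a_0$ with $0<a_0\le f/2$ on $B$ and $a_0=0$ elsewhere, and put
\[
 b=f-a_0,\qquad m_0=\int a_0\le\tfrac12,\qquad b_0=\min_{\theta,\,|s|\le1}R_\theta b(s)>0 .
\]
The background $b$ will never be changed. Let $\cA$ be the set of continuous functions $a\sim a_0$ which are positive on $B$ and zero elsewhere. For $a\in\cA$ we have $b+a\in\cF$ and $b+a\sim f$, and we abbreviate $J_a(\theta)=J_{b+a}(w_\theta)$.

Let $\dist$ be the Kantorovich distance between measures of mass $m_0$ on $\bar B$. It is complete and metrises weak convergence. Measures that are close in this distance have uniformly close integrals over any given bounded equicontinuous family of functions.

\subsection{Step 1.}

We first show that a bound on the negentropy keeps the projections of $a$ spread out.

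\begin{lemma}\label{lemSpread}
For every $\Lambda>0$ there is $\gamma=\gamma(\Lambda)>0$ such that, if $a\in\cA$ and $J_a(\theta)\le\Lambda$, then
\[
 \int\frac{R_\theta a(s)}{R_\theta(b+a)(s)}\di s\ge\gamma .
\]
\end{lemma}

\begin{proof}
Let $P=R_\theta(b+a)$. Since $P\ge R_\theta b$,
\[
 \int R_\theta a\,\log P\le\int P\log P-\int R_\theta b\,\log R_\theta b\le\Lambda+C,
\]
where $C$ depends only on $b$. Jensen's inequality for the density $R_\theta a/m_0$ gives the claim with $\gamma=m_0\exp(-(\Lambda+C)/m_0)$.
\end{proof}

A \emph{profile} is a function $\kappa(\theta)=\sum_i\pi_i\|R_\theta\zeta_i\|_2^2$, where $(\pi_i)$ is a finite probability vector and the \emph{shapes} $\zeta_i$ are smooth probability densities supported in $B$. Profiles are continuous and positive.

\begin{lemma}\label{lemProfile}
For every continuous, positive, $\pi$-periodic function $\psi$ there are a profile $\kappa$ and a number $\lambda>0$ with $\psi/2\le\lambda\kappa\le\psi$.
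\end{lemma}

\begin{proof}
Let $(Y_1,Y_2)$ have a smooth radial density supported in $B$. For $0<t<1$, let $\zeta_\alpha$ be the density of $tY_1w_\alpha+Y_2w_{\alpha+\pi/2}$. Each projection of $\zeta_\alpha$ is the law of a multiple of $Y_1$, so $\|R_\theta\zeta_\alpha\|_2^2$ is a fixed multiple of $k_t(\theta-\alpha)$, where
\[
 k_t(\theta)=(t^2\cos^2\theta+\sin^2\theta)^{-1/2}.
\]
As $t\to0$ we have $\int_0^\pi k_t\to\infty$, while $k_t(\theta)\le1/|\sin\theta|$. Hence $k_t/\int_0^\pi k_t$ is an approximate identity on $\R/\pi\mathbb Z$, and its convolution with $\frac34\psi$ tends uniformly to $\frac34\psi$. Fix a small $t$ and replace the convolution by a fine Riemann sum.
\end{proof}

\subsection{Step 2.}

We now write part of $a$ as a mixture of shapes of size $1/L$, and let the weights perform a martingale for time $u/L$. By convexity this raises $J_a(\theta)$ by an amount of order $u\kappa(\theta)$. Invisibility imposes $O(L)$ linear constraints on the martingale. These may cancel the gain in a given direction, but we show that they can do so only on a few short arcs of directions. We use two copies of the mixture, one slightly rotated, so that every direction gains from at least one copy. It is essential for Step~3 that $u_0$ below does not depend on $a$.

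\begin{proposition}\label{propStep}
Let $\kappa$ be a profile, $\Lambda>0$ and $\gamma=\gamma(\Lambda)$. There is $u_0>0$ with the following property. For all $u\in(0,u_0]$, all $\delta>0$ and all $a\in\cA$ with $J_a\le\Lambda$, there is $a'\in\cA$ with $\dist(a,a')<\delta$ and
\[
 \frac{\gamma}{40}\,u\kappa(\theta)\le J_{a'}(\theta)-J_a(\theta)\le\frac{1}{b_0}\,u\kappa(\theta)\qquad\text{for all }\theta .
\]
\end{proposition}

\begin{proof}
We choose first an integer $M$ and then $u_0\le1$, both independently of $a$. Given $a$ and $u$ we take a large integer $L$, and given $L$ a large number $T$ of time steps. Constants $C$ depend only on the shapes, $(\pi_i)$, $b_0$, $\gamma$ and $D$. Constants $C_M$ may also depend on $M$, and constants $C_a$ also on $a$ and $u$. The symbol $o(1)$ refers to $L\to\infty$, and is uniform in the angles and in time.

\medskip\noindent\textbf{The mixture.}
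Let $P^0_\theta=R_\theta(b+a)$. By Lemma~\ref{lemSpread}, and since $P^0_\theta\ge b_0$ on $[-1,1]$, there is a continuous $\tilde a$ with compact support in $B$ such that $0\le\tilde a\le a/3$ and $\int\tilde a(z)/P^0_\theta(w_\theta\cdot z)\di z\ge\gamma/4$ for all $\theta$. For small $\beta_0>0$, all $\beta\in[0,\beta_0]$ and all $\theta$ we then have
\begin{equation}\label{eqBeta}
 \kappa(\theta-\beta)\le2\kappa(\theta),\qquad
 \kappa(\theta-\beta)\int\frac{\tilde a(z)\di z}{P^0_\theta(w_{\theta-\beta}\cdot z)}\ge\frac{\gamma\kappa(\theta)}5 .
\end{equation}

Cut the support of $\tilde a$ into cells of diameter at most $1/L$. Let $j=1,\dots,N$ enumerate the pairs consisting of a cell and a shape index $i_j$. Pick a point $z_j$ in the cell, and set
\[
 y_j^0=\pi_{i_j}\int_{\text{cell}}\tilde a,\qquad \nu_j(x)=L^2\zeta_{i_j}\bigl(L(x-z_j)\bigr).
\]
Let $\sigma_j$ be the average of the rotations of $\nu_j$ about the origin, with the angle distributed according to the Fej\'er kernel of degree $ML$. Then $\|R_\theta\nu_j\|_2^2=L\|R_\theta\zeta_{i_j}\|_2^2$, and
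\begin{equation}\label{eqAtoms}
 0\le R_\theta\nu_j,\,R_\theta\sigma_j\le CL,\qquad
 |\partial_\theta R_\theta\sigma_j|\le CL^2,\qquad
 \|R_\theta\sigma_j-R_\theta\nu_j\|_2^2\le CLM^{-1/2}.
\end{equation}
For the last bound, note that $\|R_{\theta-t}\nu_j-R_\theta\nu_j\|_1\le\min(2,CL|t|)$, and that the Fej\'er kernel gives mass at most $CM^{-1/2}$ to $|t|>M^{-1/2}/L$. So the difference has $L^1$ norm at most $CM^{-1/2}$ and supremum at most $CL$.

For $\beta\in[0,\beta_0]$, let $\nu_{N+j}$ and $\sigma_{N+j}$ be the rotations of $\nu_j$ and $\sigma_j$ by $\beta$, and let $y^0_{N+j}=y^0_j$. Thus $R_\theta\sigma_{N+j}=R_{\theta-\beta}\sigma_j$. We call the two sets of indices the first and second \emph{copy}, and label both by the unrotated points $z_j$.

If the cells are small enough in terms of $L$, then $\sum_{j\le N}y^0_j\sigma_j\to\tilde a$ uniformly, with supports in a fixed compact disc inside $B$. After reducing $\beta_0$, we therefore have $\sum_{j\le2N}y^0_j\sigma_j<a$ on $B$ for large $L$. Hence
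\[
 a_y:=a+\sum_{j\le2N}(y_j-y^0_j)\sigma_j>\sum_{j\le2N}y_j\sigma_j\quad\text{on $B$, for all }y\in[0,\infty)^{2N}.
\]
Let $V\subset\R^N$ be the space of vectors $v$ for which $\sum_{j\le N}v_j\sigma_j$ is invisible. For $G\in\cG$, the function $\theta\mapsto\int G\,R_\theta\sigma_j$ is a trigonometric polynomial of degree at most $ML$. So $V$ has codimension
\[
 d\le D(2ML+1)\le C_ML .
\]
If $y\ge0$ and $y-y^0\in V\times V$, then $a_y\in\cA$, and each copy has total weight $\int\tilde a\le1/6$.

\medskip\noindent\textbf{The walk.}
Let $\tau=u/L$ and $\Delta=\tau/T$. Starting from $y^0$, the two copies independently take $T$ steps of the following kind. Given the current weights $y\in\R^N$ of a copy, let $S$ be diagonal, with $S_{jj}=\sqrt{y_j}$ if $y_j\ge N\Delta$ and $S_{jj}=0$ otherwise. Let $\Pi$ be the orthogonal projection onto $\{v:Sv\in V\}$, so that $\Id-\Pi$ has rank at most $d$. The next weights are
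\[
 y+\sqrt\Delta\,S\Pi\xi,
\]
where $\xi$ is a fresh vector of independent uniform signs. The increment lies in $V$. Since $|(\Pi\xi)_j|\le\sqrt N$, the weights stay non-negative. We take $T$ so large that the total weight of the indices with $S_{jj}=0$, which is at most $N^2\Delta$, is $o(1)$. The walk does not involve $\beta$, and we choose $\beta$ uniformly in $[0,\beta_0]$, independently of it. When both copies are treated together, $S$ and $\Pi$ denote the block diagonal matrices.

The weights $y^n$ form a martingale whose increments have conditional covariance at most $\Delta\,\mathrm{diag}(y^n)$. If $v^n$ is determined by the first $n$ steps and $\sum_jy^n_j(v^n_j)^2\le W$, the sub-Gaussian bound for sums of signs and the maximal inequality give
\begin{equation}\label{eqAzuma}
 \Pr\Bigl(\max_{n\le T}\Bigl|\sum_{k<n}v^k\cdot(y^{k+1}-y^k)\Bigr|\ge t\Bigr)\le2\exp\Bigl(-\frac{t^2L}{2W}\Bigr).
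\end{equation}

Write $P_\theta=R_\theta(b+a_y)$, $\bm\sigma_\theta(s)=(R_\theta\sigma_j(s))_j$ and $\bm\nu_\theta(s)=(R_\theta\nu_j(s))_j$, and define
\[
 K_\theta(y)=\int P_\theta\log\frac{P_\theta}{P^0_\theta}\di s,\qquad
 \Gamma_\theta(y)=\int\frac{|\Pi S\bm\sigma_\theta|^2}{P_\theta}\di s .
\]
Let $\Theta$ be a grid of $O(L^3)$ angles with spacing at most $L^{-3}$. We claim that with probability at least $4/5-o(1)$ the following hold at all times, the first three for each copy.
\begin{enumerate}
\item[(i)] For each $i$, the measure $\sum_{j:\,i_j=i}y_j\delta_{z_j}$ is within $o(1)$ of $\pi_i\tilde a$ in a metric for weak convergence.
\item[(ii)] The points $z_j$ in any strip of width $4/L$ have total weight at most $L^{-9/10}$.
\item[(iii)] The sum of $y_jy_k$ over all pairs with $|z_j-z_k|\le\rho:=7L^{-2/3}$ is at most $450\tau$.
\item[(iv)] $K_\theta(y^n)=\frac\Delta2\sum_{k<n}\Gamma_\theta(y^k)+o(1)$ for all $\theta\in\Theta$.
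\end{enumerate}

For (i), apply \eqref{eqAzuma} with $W=1$ and $t=L^{-1/4}$ to the first $L$ members of a dense sequence in the unit ball of $C(\bar B)$.

For (ii), it suffices to consider $O(L^2)$ strips of width $8/L$. Each has initial weight at most $C_a/L$. Stop when its weight first exceeds $W=L^{-9/10}$, and use \eqref{eqAzuma} with $t=W/2$. The probability of stopping is at most $2\exp(-L^{1/10}/8)$.

For (iii), tile the plane by squares $Q$ of side $\rho$, and let $y(Q)$ be the weight in $Q$. The sum in question is at most $9\sum_Qy(Q)^2$. By Doob's inequality, for large $L$,
\[
 \sum_Q\Ex\max_ny^n(Q)^2\le4\sum_Q\bigl(y^0(Q)^2+\tau y^0(Q)\bigr)\le4(C_a\rho^2+\tau)\le5\tau .
\]
So (iii) fails with probability at most $1/10$ for each copy.

For (iv), fix $\beta$ and expand each increment of $K_\theta$ to second order. On $[-1,1]$ we have $b_0\le P_\theta\le C_aL$, so $|\partial K_\theta/\partial y_j|\le C_a\log L$. By \eqref{eqAzuma} and a union bound over $\Theta$, the first order terms sum to at most $L^{-1/4}$ in absolute value, with probability $1-o(1)$. The Hessian of $K_\theta$ is $\int\bm\sigma_\theta\bm\sigma_\theta^\top/P_\theta$, so the second order term has conditional mean $\frac\Delta2\Gamma_\theta$. For fixed $L$, its deviations from this mean are martingale differences of size $O(\Delta)$, with total variance $O(\Delta)$. The third order remainders sum to $O(\Delta^{1/2})$. Both are negligible once $T$ is large enough. This proves the claim, and from now on we assume (i)--(iv).

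\medskip\noindent\textbf{The upper bound.}
By (i), \eqref{eqBeta}, \eqref{eqAtoms} and $\int\tilde a\le1/6$,
\[
 \Gamma_\theta\le\frac1{b_0}\Bigl(2\sum_{j\le 2N}y_j\|R_\theta\nu_j\|_2^2+CLM^{-1/2}\Bigr)
 \le\frac L{b_0}\bigl(\kappa(\theta)+CM^{-1/2}+o(1)\bigr).
\]
For large $M$, (iv) and Pinsker's inequality therefore give, at all times and for all $\theta\in\Theta$,
\begin{equation}\label{eqUpper}
 K_\theta\le\frac{3u\kappa(\theta)}{4b_0}+o(1),\qquad \|P_\theta-P^0_\theta\|_1\le C\sqrt u .
\end{equation}

\medskip\noindent\textbf{The lower bound.}
Each copy makes a non-negative contribution to $\Gamma_\theta$. Consider the first copy alone, and measure the effect of the constraints by
\[
 E_1(\theta)=\int|(\Id-\Pi)S\bm\nu_\theta|^2\di s .
\]
Omitting the subscript $\theta$, we have pointwise
\begin{align*}
 |\Pi S\bm\sigma|^2&\ge|S\bm\sigma|^2-2|S(\bm\sigma-\bm\nu)|^2-2|(\Id-\Pi)S\bm\nu|^2,\\
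 |S\bm\sigma|^2/P&\ge|S\bm\sigma|^2/P^0-CL\,|P-P^0|,\\
 |S\bm\sigma|^2&\ge\tfrac12|S\bm\nu|^2-|S(\bm\sigma-\bm\nu)|^2 .
\end{align*}
The second line holds because $|S\bm\sigma|^2\le CL\sum_jy_jR_\theta\sigma_j\le CLP$. Moreover, $R_\theta\nu_j$ is supported within $1/L$ of $w_\theta\cdot z_j$. So (i) and \eqref{eqBeta} give
\[
 \int\frac{|S\bm\nu|^2}{P^0}\di s=L\sum_{j\le N}y_j\frac{\|R_\theta\zeta_{i_j}\|_2^2}{P^0(w_\theta\cdot z_j)}+o(L)\ge L\Bigl(\frac{\gamma\kappa(\theta)}5-o(1)\Bigr).
\]
Define $E_2$ like $E_1$, with the matrices $S$ and $\Pi$ of the second copy but with the unrotated functions $\nu_j$. The same argument applies to the second copy, with $E_2(\theta-\beta)$ in place of $E_1(\theta)$. Using \eqref{eqAtoms} and \eqref{eqUpper}, we obtain for $\theta\in\Theta$
\begin{equation}\label{eqGamma}
 \Gamma_\theta\ge L\Bigl(\frac{\gamma\kappa(\theta)}{10}-CM^{-1/2}-C\sqrt u-o(1)\Bigr)-\frac2{b_0}\min\bigl\{E_1(\theta),E_2(\theta-\beta)\bigr\}.
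\end{equation}
Let $\eps=\gamma\min\kappa/100$. Fix $M$ so large that \eqref{eqUpper} holds and $CM^{-1/2}\le\eps$ in \eqref{eqGamma}, and require $C\sqrt{u_0}\le\eps$. Call $\theta\in\R/\pi\mathbb Z$ \emph{bad} for copy $r$ if the average of $E_r(\theta)$ over the $T$ steps exceeds $\eps b_0L/2$. Unless $\theta$ is bad for the first copy and $\theta-\beta$ is bad for the second, (iv) and \eqref{eqGamma} give
\begin{equation}\label{eqLower}
 K_\theta(y^T)\ge\tfrac7{200}\,\gamma u\kappa(\theta)-o(1).
\end{equation}

\medskip\noindent\textbf{Bad directions.}
Let $\theta_1,\dots,\theta_n$ be bad for the first copy, with pairwise distances at least $L^{-1/3}$ modulo $\pi$. At any given time, put $A_\theta=\int S\bm\nu_\theta\bm\nu_\theta^\top S\di s$, so that $E_1(\theta)=\tr((\Id-\Pi)A_\theta)$. The Cauchy--Schwarz inequality for the trace gives
\begin{equation}\label{eqTrace}
 \Bigl(\sum_lE_1(\theta_l)\Bigr)^2\le d\sum_{l,l'}\tr(A_{\theta_l}A_{\theta_{l'}}).
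\end{equation}
We have
\[
 \tr(A_\theta A_{\theta'})\le\sum_{j,k}y_jy_k\langle R_\theta\nu_j,R_\theta\nu_k\rangle\langle R_{\theta'}\nu_j,R_{\theta'}\nu_k\rangle .
\]
The inner product $\langle R_\theta\nu_j,R_\theta\nu_k\rangle$ is at most $CL$, and it vanishes unless $|w_\theta\cdot(z_j-z_k)|\le2/L$. By (ii), each term of \eqref{eqTrace} with $l=l'$ is at most $CL^{11/10}$. For $l\ne l'$, a pair $(j,k)$ contributes only if
\[
 |z_j-z_k|\le\frac4{L\,|\sin(\theta_l-\theta_{l'})|}\le\rho ,
\]
so by (iii) the term is at most $CuL$. Taking square roots in \eqref{eqTrace} and averaging over time, we find
\[
 (n\eps b_0L/2)^2\le C_ML\bigl(nL^{11/10}+n^2uL\bigr).
\]
We make the last requirement on $u_0$, namely $C_Mu_0\le\eps^2b_0^2/8$. Then $n\le C_ML^{1/10}$.

Taking a maximal separated set shows that the bad directions of the first copy are covered by $C_ML^{1/10}$ arcs of length $2L^{-1/3}$. The same holds for the second copy. The differences between a bad direction of the first copy and one of the second thus lie in a set of measure at most $C_ML^{1/5-1/3}=o(1)$. This set is determined by the walk, so the probability that $\beta$ falls in it is $o(1)$. Hence, with positive probability, (i)--(iv) hold and \eqref{eqLower} holds for every $\theta\in\Theta$.

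\medskip\noindent\textbf{Conclusion.}
Fix such an outcome and let $a'=a_{y^T}$. The functions $\sigma_j$ concentrate at their centres as $L\to\infty$, so (i) gives $\dist(a,a')=o(1)$. Consequently
\[
 J_{a'}(\theta)-J_a(\theta)=K_\theta(y^T)+\int\log P^0_\theta(w_\theta\cdot z)\,(a'-a)(z)\di z=K_\theta(y^T)+o(1).
\]
By \eqref{eqUpper} and \eqref{eqLower}, the claimed bounds hold on $\Theta$ with a margin that does not depend on $L$.

If $|\theta-\theta'|\le L^{-3}$, then $\sup_{|s|\le 1}|P_\theta-P_{\theta'}|=o(1)$ by \eqref{eqAtoms}. For $t,t'\ge b_0$ we have $|t\log t-t'\log t'|\le|t-t'|(C+t+t')$, and outside $[-1,1]$ we have $P_\theta=R_\theta b$. It follows that $J_{a'}(\theta)-J_{a'}(\theta')=o(1)$. Since $J_a$ and $\kappa$ are continuous, the bounds hold for all $\theta$ when $L$ is large.
\end{proof}

\subsection{Step 3.}

The ratio of the two bounds in Proposition~\ref{propStep} does not depend on the profile. This allows us to remove a fixed fraction of the remaining error in each round of an iteration.

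\begin{lemma}\label{lemIterate}
Let $a\in\cA$, let $\Psi>J_a$ be continuous and $\pi$-periodic, and let $\delta>0$. Then there is $a'\in\cA$ with $\dist(a,a')<\delta$ and $\Psi-\delta<J_{a'}<\Psi$.
\end{lemma}

\begin{proof}
Let $\Lambda=\max\Psi$ and $\psi=\Psi-J_a$. Take $\kappa$ and $\lambda$ from Lemma~\ref{lemProfile}. Choose $u\le u_0$ and an integer $n$ with $nu=\lambda b_0/2$, and apply Proposition~\ref{propStep} $n$ times. The accumulated increase never exceeds $\lambda\kappa/2\le\psi/2$. So the negentropy stays strictly below $\Psi$, and each application is legitimate. The total increase is at least $\gamma b_0\lambda\kappa/80\ge\gamma b_0\psi/160$.

The new error is thus positive and at most $(1-\gamma b_0/160)\psi$. Repeat this with the same $\Lambda$, and a new profile each time, until the error is below $\delta$. The distances in the successive applications can be chosen to sum to less than $\delta$.
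\end{proof}

\begin{theorem}\label{thmMain}
Let $p=2$ and $f\in\cF$. Let $\Psi$ be a real-valued, even, lower semicontinuous function on the unit circle with $\Psi>J_f$. Then there is a whitened law $\mu\sim f$ such that
\[
 J_\mu(w)=\Psi(w)\qquad\text{for every unit vector }w .
\]
If $\Psi$ is continuous, then for each $\delta>0$ there is also a density $g\in\cF$ with $g\sim f$ and $\Psi-\delta<J_g<\Psi$.
\end{theorem}

\begin{proof}
The second statement is Lemma~\ref{lemIterate} with $a=a_0$. For the first, note that $\Psi-J_f$ is lower semicontinuous and has a positive minimum. So there are continuous even functions $J_f<\Psi_1\le\Psi_2\le\cdots$ converging pointwise to $\Psi$. Using Lemma~\ref{lemIterate}, we choose successively $a_n\in\cA$ with $\Psi_n-1/n<J_{a_n}<\Psi_n$, subject to the following restriction on the distances.

Given $a_n$, let $\ell_{n,\theta}=\log\bigl(R_\theta(b+a_n)/\varphi\bigr)$. For fixed $n$, these functions are bounded and equicontinuous on $[-1,1]$. So there is $\delta_n>0$ such that $\dist(a,a_n)\le\delta_n$ implies $|\int\ell_{n,\theta}\di R_\theta(a-a_n)|\le1/n$ for all $\theta$. We take $\delta_n\le\delta_{n-1}/2$ and require $\dist(a_n,a_{n+1})\le\delta_n/2$. Then $a_n$ converges to a measure $a_\infty$ on $\bar B$ with $\dist(a_\infty,a_n)\le\delta_n$. The law $\mu=b+a_\infty$ is whitened.

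Lower semicontinuity gives $J_\mu\le\lim J_{a_n}=\Psi$. In the other direction, $\int e^{\ell_{n,\theta}}\varphi=1$, so \eqref{eqGibbs} gives
\[
 J_\mu(w_\theta)\ge\int\ell_{n,\theta}\di R_\theta\mu\ge J_{a_n}(\theta)-\frac1n .
\]
Hence $J_\mu=\Psi$.

Finally, for fixed $\theta$ the bound $J_{a_n}(\theta)\le\Psi(w_\theta)<\infty$ makes the functions $R_\theta a_n$ uniformly integrable on $[-1,1]$. Their weak convergence therefore extends to bounded Borel test functions. In particular it applies to every $G\in\cG$, and so $\mu\sim f$.
\end{proof}

\begin{remark}
Take $f$ to be Gaussian. Together with Section~\ref{secEntropy}, the theorem shows that a function from the circle to $(0,\infty)$ is the negentropy curve of a whitened law with $c\equiv0$ if and only if it is even and lower semicontinuous. All projections of this law have densities, although the law itself need not have one.
\end{remark}

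\subsection{Higher Dimensions}

We now show that Theorem~\ref{thmMain} does not extend to $p\ge3$. Here $\mathrm dw$ denotes the uniform probability measure on the sphere.

\begin{proposition}\label{propHigh}
Let $p\ge3$, and let $X$ have a whitened law $\mu$ with $\Ex|w\cdot X|=\sqrt{2/\pi}$ for all unit vectors $w$. Then
\[
 \int J_\mu(w)\di w\le6\inf_wJ_\mu(w)+C_p,
\]
where $C_p$ depends only on $p$.
\end{proposition}

\begin{proof}
We may assume that the infimum is finite, so that $X\ne0$ almost surely. Define a measure on the sphere by $\nu(E)=\Ex\bigl[|X|;\,X/|X|\in E\bigr]$. Its transform $w\mapsto\int|w\cdot v|\,\nu(\mathrm dv)$ is constant. An even measure is determined by this transform \citep[Section~3.5]{schneider}, so the even part of $\nu$ is uniform. Its mass is $\Ex|X|\le\sqrt p$, and therefore $\nu\le2\sqrt p\di w$.

Let $Y=\lfloor\log^+(1/|X|)\rfloor$ and $m_n=\Pr(Y=n)$. When $m_n>0$, let $\mu_n$ be the law of $X$ given $Y=n$. Under $\mu_n$ we have $|x|>e^{-n-1}$, so the law of $x/|x|$ has density at most $2\sqrt p\,e^{n+1}/m_n$. For two such points,
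\[
 |x-x'|\ge e^{-n-1}\bigl|x/|x|-x'/|x'|\bigr| .
\]
Since $p\ge3$, the integral $\int|v-w|^{-1}\di w$ is finite for unit vectors $v$. Thus
\[
 \iint|x-x'|^{-1}\mu_n(\mathrm dx)\,\mu_n(\mathrm dx')\le C_pe^{2n}/m_n .
\]
When this double integral is finite, almost all projections have densities, and $\int\|R_w\mu_n\|_2^2\di w$ is at most a dimensional constant times the double integral \citep[Theorem~9.7]{mattila}. The assumption of compact support made there is removed by monotone convergence.

For a probability density $g$, Jensen's inequality gives $\int g\log g\le\log\|g\|_2^2$. By convexity of relative entropy, and Jensen's inequality in $w$,
\[
 \int J_\mu(w)\di w\le\eta+\sum_nm_n\log\frac{C_pe^{2n}}{m_n}\le3\,\Ex Y+C_p .
\]
Here we used $\sum m_n\log(1/m_n)\le\Ex Y+1$, which follows by comparison with the geometric law of ratio $1/e$. Finally, \eqref{eqGibbs} with $\ell(s)=\frac12\log^+(1/|s|)$ gives $\Ex Y\le\Ex\log^+(1/|w\cdot X|)\le2J_\mu(w)+C$ for every $w$.
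\end{proof}

\section{Example}\label{secExample}

We return to the banded pattern of \citet{isv} and make it exactly invisible, in any dimension $p\ge2$. Write points as $x=(s,x')\in\R\times\R^{p-1}$, and likewise $w=(w_1,w')$ and $\xi=(\xi_1,\xi')$. Let $\hat h(\xi)=\int e^{-i\xi\cdot x}h(x)\di x$.

A perturbation whose Fourier transform is supported in a narrow cone leaves all projections outside that cone unchanged. This is a classical device \citep[see][]{belisle}. To handle the directions inside the cone as well, we use waves whose projections are all multiples of one function.

\begin{lemma}\label{lemWave}
Let $\alpha$ and $\beta$ be Schwartz functions on $\R$ and $\R^{p-1}$ with compactly supported Fourier transforms. For large $\omega$, define $U=U_\omega[\alpha,\beta]$ by
\[
 \hat U(\xi)=\hat\alpha(|\xi|-\omega)\,\hat\beta(\omega\xi'/|\xi|)\quad\text{if }\xi_1>0,\qquad \hat U(\xi)=0\quad\text{otherwise}.
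\]
Then $\|U-e^{i\omega s}\alpha(s)\beta(x')\|_*\to0$ as $\omega\to\infty$, and
\begin{equation}\label{eqWave}
 R_wU(s)=\hat\beta(\omega w')\,\alpha(s)e^{i\omega s}\qquad\text{for }w_1\ge0 .
\end{equation}
In particular, $U$ is invisible if $\int G(s)\alpha(s)e^{i\omega s}\di s=0$ for all $G\in\cG$.
\end{lemma}

\begin{proof}
The functions $\xi\mapsto\hat U(\omega e_1+\xi)$ are supported in a fixed ball, and they converge with all derivatives to $\hat\alpha(\xi_1)\hat\beta(\xi')$. So $e^{-i\omega s}U\to\alpha\beta$ in Schwartz space. The Fourier transform of $R_wU$ is $t\mapsto\hat U(tw)=\hat\alpha(t-\omega)\hat\beta(\omega w')$, which gives \eqref{eqWave}. For the last statement, the case $w_1<0$ follows because $\cG$ is closed under reflection.
\end{proof}

\begin{theorem}\label{thmBands}
Let $p\ge2$ and $f\in\cF$. Let $v$ be a unit vector, $m\ge2$ an integer and $\eps\in(0,1)$. Then there are a density $g\in\cF$ with $g\sim f$ and a finite union of intervals $A\subset\R$ such that
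\begin{enumerate}
\item[(a)] $\int|g(x)-m\mathbf 1_A(v\cdot x)f(x)|\di x<\eps$;
\item[(b)] $|J_g(v)-J_f(v)-\log m|<\eps$;
\item[(c)] $|J_g(w)-J_f(w)|<\eps$ whenever $|w\cdot v|\le1-\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $v=e_1$. Let $\eps'\in(0,1)$ be small.

\medskip\noindent\textbf{Tails.}
Let $\rho(x)=(1+|x|)^{-q}$. A radial function $h$ defines a linear functional $G\mapsto\int G(w\cdot x)h(x)\di x$ on $\cG$, which does not depend on $w$. The functionals given by continuous, compactly supported radial functions form a subspace of a finite-dimensional space. This subspace is closed, so it contains the functional given by $\rho$. Hence $\rho-\rho_0$ is invisible for some continuous, compactly supported $\rho_0$. Choose $\delta>0$ so small that $f_1:=f-\delta\rho_0>0$ and $\delta(1+\|\rho_0\|_*)\le\eps'$. Then $f_1+\delta\rho\sim f$. The term $\delta\rho$ will absorb the error in Lemma~\ref{lemWave}.

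\medskip\noindent\textbf{Bands.}
A fine product partition of unity gives smooth, non-negative, compactly supported functions $\alpha_r$ and $\beta_r$ with
\[
 a(x):=\sum_{r=1}^R\alpha_r(s)\beta_r(x')\le f_1(x),\qquad\int(f_1-a)<\eps' .
\]
For $j=0,\dots,m-1$, let $A_j=[2\pi j/m,2\pi(j+1)/m)+2\pi\mathbb Z$. Let $F_j$ be the Fej\'er mean of $m\mathbf 1_{A_j}$ of degree $n$, where $n$ is so large that $|F_j-m\mathbf 1_{A_j}|$ has mean less than $\eps'$. Then $0\le F_j\le m$ and $\sum_jF_j=m$, so
\[
 F_j(t)=1+2\operatorname{Re}\sum_{k=1}^nF_{jk}e^{ikt}\qquad\text{with}\quad\sum_jF_{jk}=0 .
\]
Put $d=2nRD$. Choose disjoint bounded intervals $T_1,\dots,T_N$, each of mass at most $\eps'/d$ under $R_vf_1$, and smooth functions $0\le\chi_l\le1$ supported in $T_l$, such that $\chi=\sum_l\chi_l$ satisfies $\int(f_1-a\chi)<2\eps'$.

For an $N\times m$ matrix $y$ whose rows are probability vectors, define
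\begin{align*}
 h^0(x)&=a(x)\sum_l\chi_l(s)\Bigl(\sum_jy_{lj}F_j(\omega s)-1\Bigr)
 =2\operatorname{Re}\sum_{k,r}e^{ik\omega s}\alpha_{kr}(s)\beta_r(x'),\\
 \alpha_{kr}&=\alpha_r\sum_{l,j}y_{lj}F_{jk}\chi_l .
\end{align*}
Note that $0\le f_1+h^0\le mf_1$. Let a tilde denote convolution with a Schwartz approximate identity whose Fourier transform has compact support, and set
\[
 h=2\operatorname{Re}\sum_{k,r}U_{k\omega}[\tilde\alpha_{kr},\tilde\beta_r].
\]
The functions $\alpha_{kr}$ range over a bounded subset of a fixed finite-dimensional space. By choosing first the approximate identity and then any sufficiently large $\omega$, Lemma~\ref{lemWave} therefore gives $\|h-h^0\|_*\le\delta/2$ for all $y$ at once.

\medskip\noindent\textbf{Phases.}
By Lemma~\ref{lemWave}, $h$ is invisible if
\[
 \int G(s)\tilde\alpha_{kr}(s)e^{ik\omega s}\di s=0\qquad\text{for all $k$, $r$ and $G\in\cG$.}
\]
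These are $d$ real linear equations in $y$, and $y_{lj}=1/m$ solves them. As in the rounding argument of \citet{beck}, take a vertex of the polytope of solutions. It has at most $N+d$ non-zero entries. So in all but at most $d$ rows there is an index $j_l$ with $y_{lj_l}=1$. Choose $j_l$ arbitrarily in the other rows, and let
\[
 g=f_1+\delta\rho+h,\qquad A=\bigcup_l\{s\in T_l:\omega s\in A_{j_l}\}.
\]
Then $g\sim f$ and $\delta\rho/2\le g\le mf_1+2\delta\rho$. Thus $g\in\cF$, and $\|g\|_*$ is bounded independently of $\eps'$.

\medskip\noindent\textbf{Estimates.}
We have
\[
 |f_1+h^0-m\mathbf 1_Af_1|\le m(f_1-a\chi)+f_1\sum_l\mathbf 1_{T_l}(s)\Bigl|\sum_jy_{lj}F_j(\omega s)-m\mathbf 1_{A_{j_l}}(\omega s)\Bigr| .
\]
The exceptional rows contribute at most $m\eps'$ to the integral. As $\omega\to\infty$, a bounded periodic function of $\omega s$ tends weakly to its mean, so the other rows contribute $O(\eps')$. Hence the integral in (a) is $O(\eps')$, with a constant depending only on $m$, $p$ and $q$.

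Let $P=R_vf$. By (a) and the continuity property \eqref{eqDom}, $J_g(v)-\eta$ is close to $\int m\mathbf 1_AP\log(mP)$ when $\eps'$ is small. As $\omega\to\infty$, this integral tends to the integral of $P\log(mP)$ over $\bigcup_lT_l$, uniformly in the finitely many choices of $(j_l)$. The intervals carry all but $O(\eps')$ of the mass of $P$, so the limit is close to $\log m+J_f(v)-\eta$. This proves (b).

If $|w\cdot v|\le1-\eps$, then $|w'|\ge\sqrt\eps$, and \eqref{eqWave} gives $R_wh=0$ for large $\omega$. So $R_wg=R_w(f_1+\delta\rho)$, and (c) follows from $\|f_1+\delta\rho-f\|_*\le\eps'$.
\end{proof}

If $\log m>\max J_f+2\eps$, every maximiser $w$ of $J_g$ satisfies $|w\cdot v|>1-\eps$. The contrast function of $g$ is still that of $f$, whichever direction $v$ was chosen. By Remark~\ref{remIteration}, we can arrange the same for the population iterates.

\begin{remark}
The error in (a) cannot be removed in general. Let $f$ be Gaussian, $G_1=\cos$ and $G_2=\sin$, and suppose that $g=m\mathbf 1_A(s)f\sim f$. The first coordinate $X_1$ of $g$ is independent of the others, so $\Ex e^{itX_1}=e^{-t^2/2}$ for $|t|\le1$. Both sides are entire functions of $t$. Hence $X_1$ is Gaussian, which is impossible for $m\ge2$.
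\end{remark}

\section{Conclusions}\label{secConclusion}

\citet{isv} identified the passage to a surrogate density as the weak point of fastICA. We have shown that in the plane this step can lose the entire shape of the negentropy curve. The expectations of finitely many nonlinearities, known exactly in all directions, are compatible with every even lower semicontinuous curve above that of the original density. In every dimension they are compatible with a pattern of bands in any direction.

No surrogate density or diagnostic computed from these expectations can therefore guarantee that the direction of lowest entropy has been found, unless further assumptions are made on the distribution. The obstruction does not apply to methods that use the whole projected distribution, such as spacing estimators or the Wasserstein contrasts of \citet{jha} and \citet{laplante}.

We end with two questions. Proposition~\ref{propHigh} relies on the nonlinearity $|s|$, which is not smooth. \emph{Does Theorem~\ref{thmMain} hold in every dimension for $\log\cosh s$ and $-e^{-s^2/2}$?} Our constructions also use fine scales, which we have not tried to estimate. \emph{How wide can invisible bands be, in terms of the number of nonlinearities?}

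\end{document}
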